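\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\newcommand{\setH}{\mathsf{H}}
\newcommand{\setS}{\mathsf{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\eqdef}{\triangleq}

\title{A Sum-of-Squares Energy for Stochastic Relaxed Inertial\\
Forward-Backward-Forward Splitting in Hilbert Spaces}
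\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the relaxed inertial stochastic forward-backward-forward (RISFBF)
method for monotone inclusions in a Hilbert space. Cui, Shanbhag, Staudigl and
Vuong proved that its residual vanishes in $L^2$ and that, almost surely, its
iterates converge weakly to a solution with square-summable velocities. We give
a short, self-contained proof of this theorem. The proof follows the point at
which the iterates would come to rest under inertia alone. The squared distances
from this point to a solution and to the current iterate add up to an energy
which, after a vanishing correction, is a non-negative supermartingale. Changing
one estimate extends the theorem to non-monotone inertia, to step sizes up to
$1/L$ instead of $1/(4L)$, and to larger relaxation parameters.
\end{abstract}

\section{Introduction}

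\subsection{Problem formulation and motivation}

Optimality conditions of convex programs, saddle-point problems and monotone
variational inequalities all ask for a zero of a sum of two monotone operators.
Their common form is the following.

\begin{problem}\label{problem}
Given a real separable Hilbert space $\setH$, a maximally monotone operator
$T:\setH\to2^{\setH}$, and a monotone $L$-Lipschitz map $V:\setH\to\setH$ with
$L>0$,
\begin{equation}\tag{MI}
\text{find }x\in\setH\text{ with }0\in F(x)\eqdef V(x)+T(x).
\end{equation}
\end{problem}

\begin{assumption}\label{ass:exists}
The solution set $\setS\eqdef\{x\in\setH\mid 0\in F(x)\}$ is nonempty.
\end{assumption}

When $V$ is an expectation, as in statistical learning or in games with random
costs, its values have to be estimated by sampling. For this setting Cui,
Shanbhag, Staudigl and Vuong~\cite{CSSV} proposed RISFBF, which combines Tseng's
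splitting~\cite{Tse} with inertia, relaxation and growing mini-batches. Our
subject is their main convergence theorem~\cite[Theorem~4.1]{CSSV}, restated
below as Theorem~\ref{th:main}. Their separate rate and complexity theorems are
not treated here.

\subsection{Contributions}

The proof in~\cite{CSSV} derives a long second-order recursion for
$\norm{X_k-p}^2$, where $X_k$ is the iterate and $p\in\setS$. It then studies an
energy of the form
\begin{equation}\label{eq:classical}
\norm{X_k-p}^2-\alpha_k\norm{X_{k-1}-p}^2+h_k\norm{X_k-X_{k-1}}^2,
\end{equation}
in which $\alpha_k$ is the inertial parameter and the weight $h_k$ depends on
the inertia, the relaxation and the step size. This choice calls for three
further arguments: that the weights decrease, that the energy is non-negative,
and that convergence of the energy implies boundedness and convergence of
$\norm{X_k-p}$. The present paper offers the following.

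\begin{itemize}
\item[(i)] \emph{A simpler proof.} We use the energy
$\norm{\hat X_k-p}^2+\norm{\hat X_k-X_k}^2$, where $\hat X_k$ is the resting
point of the inertial motion. It has no weights to compare and is visibly
non-negative. Its second term tends to zero, which leaves exactly the distance
needed for Opial's argument. All three steps above therefore disappear. The long
recursion is replaced by two independent computations, each with a quadratic
form in two vectors. One involves no operators and no noise, and the other
involves no inertia and no relaxation.

\item[(ii)] \emph{Weaker hypotheses.} The proof never uses that $(\alpha_k)$ is
non-decreasing. With one estimate sharpened, it also covers the step sizes and
relaxation parameters admitted in~\cite{BSV} for the noise-free method
(Corollary~\ref{cor:large}).
\end{itemize}

\subsection{Related research}

\noindent\textbf{Inertial and relaxed schemes.}
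Energies of type~\eqref{eq:classical} go back to Alvarez and Attouch~\cite{AA},
and the trade-off between inertia and relaxation was studied by Attouch and
Cabot~\cite{AC20}. The shortest related proofs we know are deterministic. They
are due to Bo\c{t}, Sedlmayer and Vuong~\cite{BSV} for Tseng's method, and to
Maul\'en, Fierro and Peypouquet~\cite{MFP} for Krasnoselskii--Mann iterations.
Both use an energy of type~\eqref{eq:classical} with non-decreasing inertia,
bound it from below by a separate argument, and recover the convergence of
$\norm{X_k-p}$ from a second recursion. Our Lemma~\ref{lem:fbf} is a noisy
version of an inequality that~\cite[Proposition~1(iii)]{BSV} employs in
continuous time.

\medskip
\noindent\textbf{Stochastic and inexact schemes.}
The mini-batch method without inertia is analyzed in~\cite{BMSV}, and RISFBF is
applied to generalized Nash games in~\cite{CFGSS}. Cortild and
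Peypouquet~\cite{CoPe} prove weak convergence of inertial iterations under
summable errors. This does not cover mini-batch errors, which are in general only
square-summable. Yang et al.~\cite{YJCCX} obtain finite-horizon residual bounds
for a stochastic inertial iteration with a different parameter schedule. The
last step of our proof is the standard one of Opial~\cite{Opi}, in the
almost-sure form given by Combettes and Pesquet~\cite{CP}, together with the
tail-sum correction familiar from Robbins and Siegmund~\cite{RS}. We write this
step out in full.

\medskip
\noindent\textbf{Auxiliary sequences.}
The change of variables is borrowed from convex minimization. The point
$\hat X_k$ is the auxiliary sequence of Nesterov's method~\cite{Nes}, and the
series $t_k$ that defines it for general inertia is taken from Attouch and
Cabot~\cite{AC18,AC20}. Similar sequences appear in almost-sure analyses of the
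stochastic heavy-ball method~\cite{SGD,LY}, and their correspondence with
inertial fixed-point iterations is described in~\cite[Section~3.3]{Jia}. What we
add is the observation that, in these variables, an unweighted sum of two squares
is an energy for arbitrary time-varying inertia in $[0,\bar\alpha]$,
$\bar\alpha<1$ (Lemma~\ref{lem:energy}).

\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:prelim} lists the textbook facts we rely on,
Section~\ref{sec:algo} sets up the method, and Section~\ref{sec:analysis}
contains the theorem, its proof and two corollaries. Section~\ref{sec:concl}
concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The
following standard facts are used without proof; see~\cite{BC} for the first
three.
\begin{itemize}
\item[(F1)] For $\lambda>0$, the resolvent
$J_{\lambda T}\eqdef(\mathrm{Id}+\lambda T)^{-1}$ is a nonexpansive map from
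$\setH$ to $\setH$.
\item[(F2)] The operator $F$ of Problem~\ref{problem} is maximally monotone.
Hence $u_n\in F(y_n)$, $y_n\rightharpoonup y$ and $u_n\to0$ imply $y\in\setS$.
\item[(F3)] A bounded sequence in $\setH$ has a weak sequential cluster point,
and it converges weakly if it has only one.
\item[(F4)] A non-negative supermartingale converges almost surely (a.s.) to a
finite limit.
\item[(F5)] Since $\setH$ is separable, an $\setH$-valued map $X$ is measurable
if $\inner{X,h}$ is measurable for every $h\in\setH$ (Pettis).
\end{itemize}

\section{Algorithm}\label{sec:algo}

The map $V$ is accessed through a jointly measurable oracle $\hat V(x,\xi)$,
where $\xi$ is a random variable. The method takes deterministic sequences of
inertial parameters $\alpha_k\ge0$, step sizes $\lambda_k>0$, relaxation
parameters $\rho_k>0$ and batch sizes $m_k\in\mathbb N$. The starting points
$X_0,X_1$ are given points of $\setH$ or, more generally, square-integrable
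random variables. For $k\ge1$,
\begin{equation}\tag{RISFBF}
\begin{aligned}
Z_k&=X_k+\alpha_k(X_k-X_{k-1}),\\
Y_k&=J_{\lambda_kT}(Z_k-\lambda_kA_k),\\
X_{k+1}&=(1-\rho_k)Z_k+\rho_k\bigl[Y_k+\lambda_k(A_k-B_k)\bigr],
\end{aligned}
\end{equation}
with the mini-batch estimators
\[
A_k\eqdef\frac1{m_k}\sum_{i=1}^{m_k}\hat V(Z_k,\xi_k^{(i)}),\qquad
B_k\eqdef\frac1{m_k}\sum_{i=1}^{m_k}\hat V(Y_k,\eta_k^{(i)}).
\]
All samples $\xi_k^{(i)},\eta_k^{(i)}$ are independent copies of $\xi$,
independent of $(X_0,X_1)$.

\subsection{Equivalent form of RISFBF}

In terms of the velocity and the search direction,
\[
v_k\eqdef X_k-X_{k-1},\qquad D_k\eqdef Z_k-Y_k+\lambda_k(B_k-A_k),
\]
the last line of the method reads $X_{k+1}=Z_k-\rho_kD_k$, or equivalently
\begin{equation}\label{eq:velocity}
v_{k+1}=\alpha_kv_k-\rho_kD_k.
\end{equation}

\subsection{Assumptions on the stochastic oracle}

\begin{assumption}[Oracle noise]\label{ass:noise}
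There is $\sigma>0$ such that $\Ex\hat V(x,\xi)=V(x)$ and
$\Ex\norm{\hat V(x,\xi)-V(x)}^2\le\sigma^2$ for every $x\in\setH$.
\end{assumption}

\begin{assumption}[Batch size]\label{ass:batch}
$\sum_{k\ge1}1/m_k<\infty$.
\end{assumption}

In~\cite{CSSV} it is also assumed that $\xi$ is finite-dimensional and that
$(m_k)$ is non-decreasing. We need neither.

Let $\F_k$ be generated by $X_0,X_1$ and all samples drawn before iteration $k$,
and let $\hat\F_k$ include the samples $\xi_k^{(i)}$ as well. Then $X_{k-1}$,
$X_k$ and $Z_k$ are $\F_k$-measurable, and $Y_k$ is $\hat\F_k$-measurable. Put
\[
U_k\eqdef A_k-V(Z_k),\qquad W_k\eqdef B_k-V(Y_k),\qquad
e_k\eqdef\lambda_k\norm{W_k-U_k}.
\]
Given $\F_k$ and $\hat\F_k$ respectively, $U_k$ and $W_k$ are averages of $m_k$
independent centered vectors. Therefore
\begin{equation}\label{eq:noise}
\Ex[W_k\mid\hat\F_k]=0,\qquad
\Ex[\norm{U_k}^2\mid\F_k]\le\frac{\sigma^2}{m_k},\qquad
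\Ex[\norm{W_k}^2\mid\F_k]\le\frac{\sigma^2}{m_k}.
\end{equation}
As $V$ and the resolvents are Lipschitz, induction on $k$ shows that $X_k$, $Y_k$,
$Z_k$ and $D_k$ are square-integrable.

\section{Analysis}\label{sec:analysis}

\subsection{Asymptotic convergence}

Progress is measured by the residual
$\res_\lambda(x)\eqdef\norm{x-J_{\lambda T}(x-\lambda V(x))}$, which vanishes
exactly on $\setS$.

\begin{theorem}[\textbf{Asymptotic convergence}; Theorem 4.1 of \cite{CSSV}]
\label{th:main}
Let Assumptions~\ref{ass:exists}--\ref{ass:batch} hold and let
$\bar\alpha,\bar\varepsilon\in(0,1)$. Suppose that $(\alpha_k)$ is
non-decreasing with limit $\bar\alpha$, that $\lambda_k\in(0,\frac1{4L})$
converges to $\lambda\in(0,\frac1{4L})$, and that
\[
\rho_k=\frac{5(1-\bar\varepsilon)(1-\bar\alpha)^2}
{4(2\alpha_k^2-\alpha_k+1)(1+L\lambda_k)}\qquad(k\ge1).
\]
Then the iterates of RISFBF satisfy:
\begin{itemize}
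\item[(i)] $\res_{\lambda_k}(Z_k)\to0$ in $L^2(\mathbb P)$;
\item[(ii)] $X_k\rightharpoonup X$ a.s., for some $\setS$-valued random variable
$X$;
\item[(iii)] $\displaystyle\sum_{k\ge1}\Bigl[(1-\alpha_k)
\Bigl(\frac{5(1-\alpha_k)}{4\rho_k(1+L\lambda_k)}-1\Bigr)-2\alpha_k^2\Bigr]
\norm{X_k-X_{k-1}}^2<\infty$ a.s.
\end{itemize}
\end{theorem}

The proof rests on two lemmas. To motivate the first, suppose that the search
directions were switched off from iteration $k$ on. By~\eqref{eq:velocity}, the
iterates would then come to rest at
\[
\hat X_k\eqdef X_{k-1}+t_kv_k,\qquad\text{where}\quad
t_k\eqdef1+\alpha_k+\alpha_k\alpha_{k+1}+\alpha_k\alpha_{k+1}\alpha_{k+2}+\cdots.
\]
The numbers $t_k$ are deterministic, so $\hat X_k$ is $\F_k$-measurable. They
satisfy $t_k=1+\alpha_kt_{k+1}$ and $1\le t_k\le1/(1-\bar\alpha)$. Define
\[
\En_k(p)\eqdef\norm{\hat X_k-p}^2+\norm{\hat X_k-X_k}^2,\qquad
\kappa\eqdef\frac{2\bar\alpha^2-\bar\alpha+1}{(1-\bar\alpha)^2}.
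\]

\begin{lemma}[\textbf{Energy inequality}]\label{lem:energy}
Let $0\le\alpha_k\le\bar\alpha<1$ for all $k$. Then, for every $p\in\setH$ and
$k\ge1$,
\[
\En_{k+1}(p)\le\En_k(p)
-t_{k+1}\rho_k\bigl(2\inner{D_k,Z_k-p}-\kappa\rho_k\norm{D_k}^2\bigr).
\]
\end{lemma}

\begin{proof}
Write $t=t_{k+1}$, $a=\alpha_kv_k$ and $g=\rho_kD_k$. From $t_k-1=\alpha_kt$ and
$v_{k+1}=a-g$ we read off
\[
\hat X_k-X_k=ta,\quad \hat X_k-Z_k=(t-1)a,\quad
\hat X_{k+1}=\hat X_k-tg,\quad \hat X_{k+1}-X_{k+1}=(t-1)(a-g).
\]
Substituting these and completing the square in $a$ gives
\begin{align*}
\En_{k+1}(p)-\En_k(p)+2t\inner{g,Z_k-p}
&=t^2\norm g^2-2t(t-1)\inner{g,a}+(t-1)^2\norm{a-g}^2-t^2\norm a^2\\
&=t\bigl[t+2(t-1)^2\bigr]\norm g^2-(2t-1)\norm{a+(t-1)g}^2.
\end{align*}
Since $1\le t\le1/(1-\bar\alpha)$, the last term can be dropped, and
$t+2(t-1)^2\le\frac1{1-\bar\alpha}+\frac{2\bar\alpha^2}{(1-\bar\alpha)^2}=\kappa$.
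\end{proof}

\begin{lemma}[\textbf{Search direction}]\label{lem:fbf}
If $\lambda_k\le\frac1{4L}$ and $p\in\setS$, then
\[
2\inner{D_k,Z_k-p}-\tfrac54\norm{D_k}^2\ge
\tfrac14\norm{Z_k-Y_k}^2-3e_k^2+2\lambda_k\inner{W_k,Y_k-p}.
\]
\end{lemma}

\begin{proof}
Write $D_k=r+b$ with $r=Z_k-Y_k$ and $b=\lambda_k(B_k-A_k)$. By the definition
of the resolvent, $r-\lambda_kA_k\in\lambda_kT(Y_k)$. Adding $\lambda_kV(Y_k)$
gives the first of the following relations, and the Lipschitz property of $V$
gives the second:
\begin{equation}\label{eq:basic}
D_k-\lambda_kW_k\in\lambda_kF(Y_k),\qquad \norm b\le L\lambda_k\norm r+e_k.
\end{equation}
As $F$ is monotone and $0\in F(p)$, we have
$\inner{D_k-\lambda_kW_k,Y_k-p}\ge0$, that is,
\begin{equation}\label{eq:monotone}
\inner{D_k,Z_k-p}\ge\inner{D_k,r}+\lambda_k\inner{W_k,Y_k-p}.
\end{equation}
Finally, $2\inner{r,b}\le\norm r^2+\norm b^2$ and
$\norm b^2\le\frac18\norm r^2+2e_k^2$ yield
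\begin{equation}\label{eq:quadratic}
\begin{aligned}
2\inner{D_k,r}-\tfrac54\norm{D_k}^2
&=\tfrac34\norm r^2-\tfrac12\inner{r,b}-\tfrac54\norm b^2\\
&\ge\tfrac12\norm r^2-\tfrac32\norm b^2
\ \ge\ \tfrac14\norm r^2-3e_k^2.
\end{aligned}
\end{equation}
Together with~\eqref{eq:monotone}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The sequences $(\lambda_k)$, $(\rho_k)$ and $(t_k)$ are bounded and bounded away
from zero. Moreover $\kappa\rho_k\to\frac{5(1-\bar\varepsilon)}{4(1+L\lambda)}$,
so $\kappa\rho_k\le\frac54$ from some index $k_0$ on. For $k\ge k_0$, insert
Lemma~\ref{lem:fbf} into Lemma~\ref{lem:energy} and condition on $\F_k$.
By~\eqref{eq:noise} and the $\hat\F_k$-measurability of $Y_k$, the term
$\inner{W_k,Y_k-p}$ has conditional mean zero, while
$\Ex[e_k^2\mid\F_k]\le4\lambda_k^2\sigma^2/m_k$. Hence there are constants
$c,C>0$ such that
\begin{equation}\label{eq:key}
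\Ex[\En_{k+1}(p)\mid\F_k]\le\En_k(p)-c\,\Ex[\norm{Z_k-Y_k}^2\mid\F_k]
+\frac C{m_k}\qquad(k\ge k_0,\ p\in\setS).
\end{equation}

\emph{Part (i).} Take expectations in~\eqref{eq:key} and sum over $k$. Since
$\En_k(p)\ge0$, we obtain $\sum_k\Ex\norm{Z_k-Y_k}^2<\infty$. By (F1)
and~\eqref{eq:basic},
\[
\res_{\lambda_k}(Z_k)\le\norm{Z_k-Y_k}+\lambda_k\norm{U_k},\qquad
\norm{D_k}\le2\norm{Z_k-Y_k}+e_k.
\]
With~\eqref{eq:noise} and Assumption~\ref{ass:batch}, it follows that
\begin{equation}\label{eq:summable}
\Ex\sum_{k\ge1}\Bigl(\res_{\lambda_k}(Z_k)^2+\norm{Z_k-Y_k}^2+\norm{D_k}^2
+\norm{W_k}^2\Bigr)<\infty.
\end{equation}
In particular, the residual tends to zero in $L^2(\mathbb P)$ and a.s.

\emph{Part (iii).} By~\eqref{eq:velocity} and the convexity of the square,
\[
\norm{v_{k+1}}^2\le\bigl(\bar\alpha\norm{v_k}+\rho_k\norm{D_k}\bigr)^2
\le\bar\alpha\norm{v_k}^2+\frac{\rho_k^2}{1-\bar\alpha}\norm{D_k}^2.
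\]
Summing over $k\le n$ gives
$(1-\bar\alpha)\sum_{k\le n}\norm{v_k}^2\le\norm{v_1}^2
+\frac1{1-\bar\alpha}\sum_{k\ge1}\rho_k^2\norm{D_k}^2$ for every $n$. Thus
$\Ex\sum_k\norm{v_k}^2<\infty$ by~\eqref{eq:summable}. This proves (iii),
because the coefficients there are bounded.

\emph{Part (ii).} By~\eqref{eq:key}, the process
$\En_k(p)+C\sum_{j\ge k}1/m_j$, $k\ge k_0$, is a non-negative supermartingale.
So $\En_k(p)$ converges a.s.\ for each $p\in\setS$, by (F4). Let $\setS_0$ be a
countable dense subset of $\setS$. With probability one, $\En_k(p)$ converges for
all $p\in\setS_0$, and $v_k$, $Z_k-Y_k$, $D_k$ and $W_k$ tend to zero. Fix such
an outcome.

Since $\hat X_k-X_k=(t_k-1)v_k\to0$, the distances $\norm{\hat X_k-p}$ and
$\norm{X_k-p}$ converge for every $p\in\setS_0$. By density and the triangle
inequality, they converge for every $p\in\setS$. In particular, $(X_k)$ is
bounded. Next, $Y_k-X_k\to0$, and by~\eqref{eq:basic} the vectors
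$D_k/\lambda_k-W_k$, which tend to zero, belong to $F(Y_k)$. By (F2), every weak
sequential cluster point of $(X_k)$ lies in $\setS$. If $x,x'$ are two such
points, then
\[
2\inner{X_k,x-x'}=\norm{X_k-x'}^2-\norm{X_k-x}^2+\norm x^2-\norm{x'}^2
\]
converges. Passing to the two subsequences gives
$\inner{x,x-x'}=\inner{x',x-x'}$, so $x=x'$. By (F3), $X_k$ converges weakly to a
point $X\in\setS$. On the exceptional null set, let $X$ be a fixed element of
$\setS$. Then $X$ is a random variable by (F5).
\end{proof}

\begin{remark}
For constant inertia $\alpha_k\equiv\alpha$, the quantity $(1-\alpha)\En_k(p)$
equals~\eqref{eq:classical} with the particular weight
$h_k=\alpha(1+\alpha)/(1-\alpha)$. So in that case our energy is a member of the
classical family, written as a sum of squares. For variable inertia, the
recursion $t_k=1+\alpha_kt_{k+1}$ absorbs the variation exactly, and consecutive
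parameters never have to be compared.
\end{remark}

\subsection{Larger parameters and strong convergence}

The constants $\frac14$ and $\frac54$ in the hypotheses matter only
in~\eqref{eq:quadratic}. Sharpening that estimate gives the next result, which
contains Corollaries~4.4 and~4.5 of~\cite{CSSV}. Its bound on the relaxation is
the one found in~\cite[Eq.~(21)]{BSV} for exact evaluations of $V$ and
non-decreasing inertia.

\begin{corollary}[\textbf{Larger steps and non-monotone inertia}]
\label{cor:large}
Let Assumptions~\ref{ass:exists}--\ref{ass:batch} hold, and let $(\alpha_k)$ be
any sequence in $[0,\bar\alpha]$, where $\bar\alpha<1$. Suppose that
\[
0<\inf_k\lambda_k\le\sup_k\lambda_k<\frac1L,\qquad \inf_k\rho_k>0,\qquad
\limsup_{k\to\infty}\rho_k(1+L\lambda_k)
<\frac{2(1-\bar\alpha)^2}{2\bar\alpha^2-\bar\alpha+1}.
\]
Then conclusions (i) and (ii) of Theorem~\ref{th:main} hold, and
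$\Ex\sum_k\norm{X_k-X_{k-1}}^2<\infty$.
\end{corollary}

\begin{proof}
Put $s_k=\max\{1,\kappa\rho_k\}$. There are $\delta>0$ and $k_0$ such that
$s_k(1+L\lambda_k)\le2-2\delta$ for $k\ge k_0$, and then $1\le s_k\le2$.
Relations~\eqref{eq:basic} and~\eqref{eq:monotone} hold for every step size.
With $r$ and $b$ as there, and $k\ge k_0$,
\begin{align*}
2\inner{D_k,r}-s_k\norm{D_k}^2
&=(2-s_k)\norm r^2-2(s_k-1)\inner{r,b}-s_k\norm b^2\\
&\ge(\norm r+\norm b)\bigl((2-s_k)\norm r-s_k\norm b\bigr)\\
&\ge(\norm r+\norm b)(2\delta\norm r-2e_k)\\
&\ge2\delta\norm r^2-2e_k(2\norm r+e_k)
\ \ge\ \delta\norm r^2-(2+4/\delta)e_k^2.
\end{align*}
The inequalities use, in order, Cauchy--Schwarz, \eqref{eq:basic} twice, and
Young's inequality. Since $\kappa\rho_k\le s_k$, this estimate can
replace~\eqref{eq:quadratic} in the derivation of~\eqref{eq:key}.
After~\eqref{eq:key}, the proof of Theorem~\ref{th:main} uses only that
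$0\le\alpha_k\le\bar\alpha$, that $L\lambda_k\le1$, and that $(\lambda_k)$ and
$(\rho_k)$ are bounded and bounded away from zero.
\end{proof}

We also recover Corollary~4.6 of~\cite{CSSV}. The operator $F$ is called
\emph{demiregular} at $x$ if $u_n\in F(y_n)$, $y_n\rightharpoonup x$ and
$u_n\to u\in F(x)$ imply $y_n\to x$.

\begin{corollary}[\textbf{Strong convergence}]
In the setting of Theorem~\ref{th:main} or Corollary~\ref{cor:large}, suppose
that $F$ is demiregular at every point of $\setS$. Then $X_k\to X$ a.s.
\end{corollary}

\begin{proof}
Almost surely, $Y_k\rightharpoonup X$ and
$F(Y_k)\ni D_k/\lambda_k-W_k\to0\in F(X)$. Hence $Y_k\to X$, and we know that
$X_k-Y_k\to0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Seen from its resting point, RISFBF is the first-order recursion
$\hat X_{k+1}=\hat X_k-t_{k+1}\rho_kD_k$. One completed square accounts for the
fact that $D_k$ is computed at $Z_k$ rather than at $\hat X_k$, and it produces
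the factor $2\bar\alpha^2-\bar\alpha+1$ that couples inertia and relaxation. The
rest is the usual supermartingale argument for a method without inertia. Because
$t_k$ depends on future inertial parameters, the proof needs them to be fixed in
advance, as they are in~\cite{CSSV}. Inertia chosen adaptively from the samples
is left for future work.

\end{document}
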